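# STABLE LEARNING IN TIME-VARYING ZERO-SUM GAMES: THE COST OF KEEPING THE OPPONENT INFORMED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under vector feedback, a player learns about a changing payoff matrix only through the strategies of the opponent. A stable player can therefore leave the other player uninformed. We ask how far a player must move when one fixed strategy is nearly optimal for him in every round. For average duality gap $\epsilon$ and second-order payoff variation $V$, the required movement is of order $V/\epsilon^2$ for learners with shared randomness and $T^{1/4}V^{3/4}/\epsilon^{3/2}$ for deterministic learners. The lower bounds hold in $2\times2$ games. A polynomial-time algorithm matches them in $m\times n$ games, up to a factor $(\log\log m)^2$ and an additive $\log(nT)/\epsilon$, for accuracies down to $\widetilde O(\sqrt m\,(V/T)^{1/4})$. The cost disappears under full-matrix feedback, and also when the goal is small dynamic NE regret. Without a fixed near-optimal strategy, the answer is $\Theta(\sqrt{TV}/\epsilon)$. This shows that a recent PPAD barrier for strongly stable learners is information-theoretic.

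## 1 INTRODUCTION

Players in a time-varying zero-sum game try to stay near equilibrium while the payoff matrix $A_t$ drifts (Cardoso et al., 2019; Zhang et al., 2022). Anonymous (2027) showed that this is possible under vector feedback whenever

$$V_T:=\sum_{t=2}^T\|A_t-A_{t-1}\|_{\max}^2$$

is sublinear. Their algorithm periodically probes all pure actions and has average duality gap of order $\sqrt{m+n}\,(V_T/T)^{1/4}$. They also gave a PPAD-hardness result for *strongly stable* learners, whose movement $S_T(y):=\sum_t\|y_t-y_{t-1}\|_1$ is $O(T^{1-\delta})$.

Probing and stability interact in a way that is specific to games. The maximizer observes $A_t^\top x_t$, so his own probes tell him nothing. They serve the minimizer, who observes $A_ty_t$ and sees only one mixture of the columns while he stands still. A player thus has two reasons to move: to follow his own optimal strategy, and to let the opponent follow hers. We isolate the second reason.

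> *If one fixed strategy is nearly optimal for a player in every round, how far must that player still move for the pair to track the equilibrium?*

### 1.1 Our results

Fix a target average duality gap $\epsilon$ and a known budget $V\ge V_T$. Call a payoff sequence *anchored* if some fixed strategy of the maximizer guarantees the value of every $A_t$ up to $\epsilon/2$. The minimizer's optimal strategies may change arbitrarily. Our first result is that the maximizer cannot stay at his anchor.

**Theorem 1.1** (Informal; formal versions in Theorems 4.1 and 4.2)**.** *On anchored $2\times2$ sequences with vector feedback, average duality gap $\epsilon$ requires*

$$S_T(y)=\Omega\big(V/\epsilon^2\big)\ \text{ for randomized learners},\qquad S_T(y)=\Omega\big(T^{1/4}V^{3/4}/\epsilon^{3/2}\big)\ \text{ for deterministic learners}.$$

These bounds hold even though feedback is exact and the learners may encode messages in arbitrarily small moves. One might expect large games to cost much more, since the minimizer must learn a distribution over $m$ actions that is safe against $n$ columns. Our main result is that they cost almost the same.

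**Theorem 1.2** (Informal; formal versions in Theorem 3.3 and Corollary 4.4)**.** *In $m\times n$ games, polynomial-time learners attain both bounds of Theorem 1.1, up to a factor $O((\log\log m)^2)$ and an additive $O(\log(nT)/\epsilon)$. They need not know the anchor. The randomized learners use only a shared random shift of their schedule.*

The theorem covers the accuracies reached by the algorithm of Anonymous (2027), up to logarithmic factors. In this range, the randomized bound can be read as $\epsilon\approx\sqrt{V/S_T(y)}$. This is their full-information rate $\sqrt{V/T}$, with the number of rounds replaced by the distance travelled.

Our last result locates the exact limits of strong stability.

**Theorem 1.3** (Informal; formal version in Corollary 4.5)**.** *Let $V=T^{1-\delta}$. A small average duality gap is compatible with $S_T(y)=O(T^{1-\gamma})$ exactly when*

- *$\gamma\le\delta/2$, on arbitrary sequences;*
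- *$\gamma\le3\delta/4$, on anchored sequences with deterministic learners;*
- *$\gamma\le\delta$, on anchored sequences with randomized learners.*

*Each threshold is attained in polynomial time.*

The first threshold is the elementary one. It shows that the regime of the PPAD-hardness result, namely $\gamma=\delta$ on arbitrary sequences, contains no accurate learner of any running time.

**Why anchored sequences?** On these sequences the maximizer has no reason of his own to keep moving. Under full-matrix feedback he needs to move only $O(\log(nT)/\epsilon)$ in total (Proposition 3.4), so Theorem 1.1 measures the cost of informing the opponent. The same small movement suffices for dynamic NE regret under vector feedback. Stability therefore separates the two standard performance measures: tracking the value needs no signalling, while tracking the equilibrium does.

### 1.2 Related work

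The closest work is Anonymous (2027), from which we take the model, the notion of strong stability, and the use of blocks with a probing phase. Retuned to accuracy $\epsilon$, their algorithm moves $\Theta((m+n)\sqrt{TV}/\epsilon)$, whether or not the sequence is anchored. Zhang et al. (2022) and Anagnostides et al. (2023) give guarantees in terms of the variation of both players' equilibrium strategies. The latter allow approximate equilibria, and Definition 2.1 is a one-player analogue of their measure.

For a single learner, movement has been studied as a cost and as a constraint (Chen et al., 2018; Wang et al., 2021; Bhattacharya et al., 2023). Patel (2026) gives a movement threshold for dynamic regret, and our Theorem 4.3 uses the same square-wave counting argument. In these works the learner moves to follow its own target. We know of no earlier bounds on the movement needed to inform an opponent. Appendix A credits the sources of our techniques.

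## 2 PRELIMINARIES

**Notation.** We write $\Delta_m$ for the simplex, $e_i$ for its vertices, $\odot$ for the entrywise product, and $\mathrm{KL}$ for relative entropy in nats. Throughout, $m,n\ge2$. Hidden constants are absolute unless stated otherwise. Running times count real arithmetic operations, including $\exp$ and $\ln$.

For $A\in[-1,1]^{m\times n}$ with value $v(A)=\min_x\max_yx^\top Ay$, the players' exploitabilities are

$$\mathrm{Ex}_A(x):=\max_j(A^\top x)_j-v(A),\qquad \mathrm{Ey}_A(y):=v(A)-\min_i(Ay)_i.$$

Both are nonnegative. Their sum is the duality gap, which is at most $2$ and is $2$-Lipschitz in $A$ for the entrywise maximum norm.

**Time-varying zero-sum games.** A sequence $A_1,\dots,A_T\in[-1,1]^{m\times n}$ is fixed before play. In round $t$, the minimizer (she) picks $x_t\in\Delta_m$ and the maximizer (he) picks $y_t\in\Delta_n$. Under *vector feedback*, she then sees $A_ty_t$ and he sees $A_t^\top x_t$. Under *full-matrix feedback*, both see $A_t$. There is no other communication. Randomized learners may share coins, which are independent of the sequence. The performance measures are

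$$\text{Dual-Gap}_{[T]}:=\sum_t\big(\mathrm{Ex}_{A_t}(x_t)+\mathrm{Ey}_{A_t}(y_t)\big),\qquad \text{DynNE-Reg}_{[T]}:=\Big|\sum_t\big(x_t^\top A_ty_t-v(A_t)\big)\Big|.$$

The second is at most the first (Zhang et al., 2022). A pair of learners is *$\epsilon$-accurate* on a class of sequences if $\mathbb E\,\text{Dual-Gap}_{[T]}\le\epsilon T$ on each of them.

**Variation and anchors.** Let $d_t:=\|A_t-A_{t-1}\|_{\max}$ and $d_1:=0$, so that $V_T=\sum_td_t^2$.

**Definition 2.1.** For $\zeta\ge0$, let $P_T^\zeta$ be the minimum of $\sum_{t\ge2}\|u_t-u_{t-1}\|_1$ over all $u_1,\dots,u_T\in\Delta_n$ with $\mathrm{Ey}_{A_t}(u_t)\le\zeta$ for every $t$. The sequence is *$\zeta$-anchored* if $P_T^\zeta=0$.

Every sequence has $P_T^0\le2T$. Our bounds are simplest in terms of the *relative drift*

$$a:=\frac1\epsilon\sqrt{\frac VT},\qquad\text{for which}\qquad Ta=\frac{\sqrt{TV}}{\epsilon},\quad Ta^{3/2}=\frac{T^{1/4}V^{3/4}}{\epsilon^{3/2}},\quad Ta^2=\frac V{\epsilon^2}.$$

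## 3 UPPER BOUNDS

Typically the matrix needs at least about $1/a$ rounds to drift by $\epsilon$, so the minimizer needs about $Ta$ updates. Her own probes reveal the matrix to the maximizer at no cost in his movement. He must then pass a good strategy back to her.

If he moves a fraction $\rho$ of the way toward a strategy $w$ for one round, she can recover $A_tw$ with error $d_t/\rho$. We show that a short series of such pulses conveys a whole $O(\epsilon)$-optimal strategy, and that their total size is barely more than that of one pulse with error $\epsilon$.

### 3.1 Two tools

The first tool is an entropic proximal step. Its output $q$ is determined by the single vector $Bw$, which is what one pulse transmits.

**Lemma 3.1.** *Let $B\in[-1,1]^{M\times n}$, let $\pi\in\Delta_M$ have full support, and let $\beta,\kappa>0$. In time $\mathsf{poly}(M,n,\beta,1/\kappa)$ one can compute $w\in\Delta_n$ such that the distribution $q\propto\pi\odot\exp(-\beta Bw)$ satisfies, for all $q'\in\Delta_M$,*

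$$\max_j(B^\top q)_j\le\max_j(B^\top q')_j+\kappa+\frac{\mathrm{KL}(q'\|\pi)-\mathrm{KL}(q'\|q)}{\beta}.$$

We write $(w,q)=\mathrm{Prox}(B,\pi,\beta,\kappa)$.

The second tool lets the minimizer show her current strategy to the maximizer. He cannot see her probabilities, but he sees the row of each pure action that she plays. She therefore plays a list of actions whose weights are agreed in advance.

**Lemma 3.2.** *Let $J\ge1$ be an integer and $M=(J+2)m$. There is a fixed $\pi\in\Delta_M$ of full support such that, for every $x\in\Delta_m$, one can compute in polynomial time a list $i_1,\dots,i_M\in[m]$ with*

$$\tilde x:=\sum_{s=1}^M\pi_se_{i_s}\ \ge\ \frac{x}{1+2^{-J}}\qquad\text{entrywise}.$$

Both lemmas are proved in Appendix B.1.

### 3.2 Tracking with small pulses

For $\epsilon\in(0,1/2]$ and budgets $V$ and $P\in[0,2T]$, set

$$\ell=\lceil\log_2\log_2(2m)\rceil,\qquad J=\lceil2\log_2(1/\epsilon)\rceil,\qquad K=\ell+J+1,\qquad M=(J+2)m,$$

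$$H=\lceil1/a\rceil,\qquad N=\lfloor T/H\rfloor-1,\qquad\Lambda=(1+P)\ln(nT),\qquad\theta=\Lambda/(\epsilon N).$$

The $K$ pulses of a block are indexed by $k=-\ell,\dots,J$. Their step sizes and relative amplitudes are

$$\beta_k=\frac{2^{-k}}{\epsilon},\qquad\chi_k=\begin{cases}\ell,&k<0,\\2^{-k/4},&k\ge0.\end{cases}$$

---

**Algorithm 1**

*Deterministic version:* $U=0$ and $\rho=\sqrt a$.

*Randomized version:* $U$ is shared and uniform on $\{0,\dots,H-1\}$, and $\rho=a$.

Let $\rho_k=\chi_k\rho$ and let $\bar y_0$ be uniform. Block $b\in[N]$ consists of rounds $U+(b-1)H+1,\dots,U+bH$. The players play uniformly before the first block and stay still after the last. Each block has three phases.

1. **Probing.** The minimizer plays $e_1,\dots,e_m$. The maximizer plays $\bar y_{b-1}$ and collects the observed rows in $\widehat A_b$. He sets $y_b'=(1-\frac1T)\bar y_{b-1}+\frac{1}{nT}\mathbf 1$ and $(\cdot,\bar y_b)=\mathrm{Prox}(-\widehat A_b^\top,y_b',\theta,\epsilon)$.

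2. **Signalling.** Let $x^{(-\ell)}$ be uniform. For $k=-\ell,\dots,J$:
   - For $M$ rounds, the minimizer plays the list that Lemma 3.2 assigns to $x^{(k)}$, with mixture $\tilde x^{(k)}$. The maximizer plays $\bar y_b$ and collects the observed rows in $B_k\in[-1,1]^{M\times n}$.
   - He computes $(w_k,q_k)=\mathrm{Prox}(B_k,\pi,\beta_k,\epsilon/K)$. In the next round $t$, he plays $(1-\rho_k)\bar y_b+\rho_kw_k$ while she repeats her last action.
   - She computes $g_k=\big(A_ty_t-(1-\rho_k)A_{t-1}y_{t-1}\big)/\rho_k$ and sets $x^{(k+1)}\propto\tilde x^{(k)}\odot\exp(-\beta_kg_k)$.

3. **Play.** For the rest of the block, the players use $x^{(J+1)}$ and $\bar y_b$.

---

**Theorem 3.3.** *Suppose that*

$$V\ge\epsilon^2\qquad\text{and}\qquad\epsilon\ge K^2\sqrt m\,(V/T)^{1/4}.\tag{1}$$

*Algorithm 1 uses vector feedback and runs in time $\mathsf{poly}(m,n,T,1/\epsilon)$. On every payoff sequence and for every $U$,*

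$$S_T(y)=O\Big(\min\Big\{Ta,\frac{(1+P)\ln(nT)}{\epsilon}\Big\}+\ell^2\,Ta\rho\Big),\qquad S_T(x)=O(mK^2\,Ta).$$

*If $V_T\le V$ and $P_T^\zeta\le P$, then $\mathbb E\,\text{Dual-Gap}_{[T]}/T\le\zeta+O(\epsilon)$.*

The first term in $S_T(y)$ pays for the maximizer's own tracking. The second pays for signalling. It equals $\ell^2Ta^{3/2}$ in the deterministic version and $\ell^2Ta^2$ in the randomized one.

*Proof sketch.* Without drift, the first proximal step would already give an $O(\epsilon)$-optimal strategy. With drift, its large step size amplifies the error of the pulse. The minimizer therefore displays the strategy that she obtained, and the maximizer repairs it with a step half as large.

An error $\eta$ in pulse $k$ then costs only $\min\{4\eta,\beta_k\eta^2\}$. The quadratic bound lets the amplitudes decay geometrically once $\beta_k\le1/\epsilon$, and only $\ell$ steps come before that point. The estimate holds for errors of every size, so it can be averaged over blocks. Finally, the random shift leaves only a $1/H$ fraction of $V$, in expectation, on the rounds of each pulse. Appendices B.2–B.4 give the full proof. □

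Two relaxations of the problem remove the signalling term.

**Proposition 3.4.** *Assume (1). There are deterministic polynomial-time learners with $S_T(y)=O(\ln(nT)/\epsilon)$ that achieve the following on $\zeta$-anchored sequences with $V_T\le V$:*

*(i) $\text{Dual-Gap}_{[T]}/T\le\zeta+O(\epsilon)$ under full-matrix feedback;*

*(ii) $\text{DynNE-Reg}_{[T]}/T\le\zeta+O(\epsilon)$ under vector feedback.*

In (ii), the minimizer best responds to $\bar y_b$. This produces nearly the right payoff, although her strategy may be very exploitable. The proof is in Appendix B.5.

## 4 LOWER BOUNDS

The three theorems of this section assume

$$\epsilon\le10^{-3},\qquad4000/T\le a\le1.\tag{2}$$

They use $2\times2$ games. They extend to all $m,n\ge2$ by duplicating actions, since merging duplicates does not increase movement.

### 4.1 Anchored sequences

Identify $x$ with $\xi=x(1)-x(2)\in[-1,1]$ and $y$ with $z=y(1)-y(2)\in[-1,1]$. Then $\|y-y'\|_1=|z-z'|$. With $\lambda=100\epsilon$, consider the games

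$$G_{r,s,c}(\xi,z)=\lambda\big[(z-r)\xi-sz+c\big],\qquad|r|\le\tfrac1{400},\quad|s|\le1,\quad|c|\le5.\tag{3}$$

The strategy $z=0$ is an anchor for all of them. The minimizer must play near $\xi=s$, but her feedback reveals only the pair

$$(z-r,\ \ c-sz).\tag{4}$$

Small changes in $r$ and $c$ can thus imitate or cancel small moves of the maximizer.

Let $\mathcal A$ be the class of $(\epsilon/2)$-anchored sequences with $V_T\le V$. The next two theorems hold even if both players know the anchor and the maximizer receives full-matrix feedback.

**Theorem 4.1.** *Under vector feedback, every deterministic pair that is $\epsilon$-accurate on $\mathcal A$ has $S_T(y)=\Omega(Ta^{3/2})$ on some sequence in $\mathcal A$.*

*Proof sketch.* In each of $\Theta(Ta)$ epochs, $s$ moves slowly to a hidden sign and back. The environment can spend variation of order $\lambda^2a$ per epoch. This is enough to cancel any moves of total length $O(\sqrt a)$, so the maximizer must move further than that in most epochs. See Appendix C.2. □

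**Theorem 4.2.** *Under vector feedback, every randomized pair that is $\epsilon$-accurate on $\mathcal A$ has $\mathbb E\,S_T(y)=\Omega(Ta^2)$ on some sequence in $\mathcal A$.*

*Proof sketch.* The environment can no longer predict the moves. It instead adds random walks with steps of order $a$ to $r$ and $c$. A coupling absorbs moves of total length $\mu$ into these walks, except with probability $O(\mu/a)$. A random slope in $c$ masks the information that would leak from the maximizer's resting position. See Appendix C.3. □

### 4.2 From movement bounds to stability thresholds

**Theorem 4.3.** *There is a sequence with $V_T\le V$ on which $\mathbb E\,\text{DynNE-Reg}_{[T]}\le\epsilon T$ implies $\mathbb E\,S_T(y)=\Omega(Ta)$, even for learners who know the sequence in advance.*

The proof is in Appendix C.4. We now combine the upper and lower bounds.

**Corollary 4.4.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\le10^{-3}$, $V\ge\epsilon^2$ and $\epsilon\ge CK^2\sqrt m\,(V/T)^{1/4}$. Under vector feedback, the least worst-case expected movement of the maximizer, over $\epsilon$-accurate pairs, obeys these bounds.*

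| Sequences with $V_T\le V$ | Learners | Lower bound | Polynomial-time upper bound |
|---|---|---|---|
| all | either kind | $\Omega(\sqrt{TV}/\epsilon)$ | $O(\sqrt{TV}/\epsilon)$ |
| $(\epsilon/2)$-anchored | deterministic | $\Omega(T^{1/4}V^{3/4}/\epsilon^{3/2})$ | $O(\ell^2T^{1/4}V^{3/4}/\epsilon^{3/2}+\ln(nT)/\epsilon)$ |
| $(\epsilon/2)$-anchored | randomized | $\Omega(V/\epsilon^2)$ | $O(\ell^2V/\epsilon^2+\ln(nT)/\epsilon)$ |

*Proof.* The hypotheses give $aT\ge1/a\ge mK^4/\epsilon\ge4000$. Hence (2) holds and Theorems 4.1–4.3 apply.

For the upper bounds, run Algorithm 1 with a small constant multiple of $\epsilon$. This changes $a$ and $K$ by constant factors, so (1) holds when $C$ is large. Use $(\zeta,P)=(0,2T)$ in the first row, noting that $\ell^2\rho\le1$ by (1). Use $(\zeta,P)=(\epsilon/2,0)$ in the other rows. □

Substituting $V=T^{1-\delta}$ gives the thresholds.

**Corollary 4.5.** *Fix $\delta\in(0,1)$, $m$, $n$ and $\epsilon\le10^{-3}$, and let hidden constants depend on them. Let $V=T^{1-\delta}$. In the three rows of Corollary 4.4, $\epsilon$-accurate pairs with $S_T(y)=O(T^{1-\gamma})$ exist for all large $T$ if and only if $\gamma\le\delta/2$, $\gamma\le3\delta/4$ and $\gamma\le\delta$, respectively. Algorithm 1 attains each threshold, together with $S_T(x)=O(T^{1-\delta/2})$, once $T$ exceeds a polynomial in $m$ and $1/\epsilon$ whose degree depends on $\delta$.*

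**Remark 4.6.** Anonymous (2027, Corollary 4.4) assume $\mathsf P\ne\mathsf{PPAD}$ to exclude efficient learners that have $S_T=O(T^{1-\delta})$ and are accurate whenever $V_T=O(T^{1-\delta})$. By Theorem 4.3, accuracy forces movement $\Omega(T^{1-\delta/2}/\epsilon)$, and by symmetry this applies to either player. Such learners therefore do not exist at all once $T$ exceeds a polynomial in the hidden constants. At stability exponent $\delta/2$, efficient learners do exist. No pair of exponents makes stable tracking possible but computationally hard.

## 5 CONCLUSION

Under vector feedback, a player whose own near-optimal strategy never changes must still move so that the opponent can track hers. We determined this cost up to a factor $(\log\log m)^2$ and an additive $\log(nT)/\epsilon$. Shared randomness reduces it polynomially, and dynamic NE regret does not incur it.

Like the probing algorithm of Anonymous (2027), Algorithm 1 is a protocol that both players follow with known budgets. We claim no regret guarantee against a player who deviates. Our lower bounds use the slack in the anchor and do not cover exactly optimal anchors. It also remains open whether the factor $(\log\log m)^2$ is necessary, whether private coins can replace the shared shift, and what happens at accuracies below the range (1).

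## REFERENCES

I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. *NeurIPS*, 2023.

Anonymous. Learning in time-varying zero-sum games: Information-theoretic and computational limits. Under review at *ICLR*, 2027.

S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. *FOCS*, 2023.

D. Blackwell, L. Breiman, and A. J. Thomasian. The capacities of certain channel classes under random coding. *Annals of Mathematical Statistics*, 1960.

A. R. Cardoso, J. Abernethy, H. Wang, and H. Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019.

N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NeurIPS*, 2012.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 1993.

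N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*, 2018.

C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

O. Gossner, P. Hernández, and A. Neyman. Optimal use of communication resources. *Econometrica*, 2006.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

R. Patel. When is tracking affordable? A movement-budget feasibility threshold for dynamic regret. arXiv:2611.02812, 2026.

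J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 1966.

G. Wang, Y. Wan, T. Yang, and L. Zhang. Online convex optimization with continuous switching constraint. *NeurIPS*, 2021.

H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 1968.

M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.

## A FURTHER RELATED WORK

**Communication through actions.** Costly signalling through play is classical in control and in repeated games (Witsenhausen, 1968; Gossner et al., 2006). In a fixed game, exact feedback lets players communicate through tiny perturbations, which Daskalakis et al. (2011) exclude by definition. Here the drift itself gives such messages a price. Repeatedly correcting the receiver's current error is the idea of Schalkwijk & Kailath (1966). The value of shared randomness against a jammer goes back to Blackwell et al. (1960). Dekel et al. (2014) use random walks to hide information from a single learner who rarely switches.

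**Optimization tools.** Lemma 3.1 is an inexact form of the standard Bregman proximal inequality (Chen & Teboulle, 1993). The base strategies $\bar y_b$ use fixed share (Herbster & Warmuth, 1998; Cesa-Bianchi et al., 2012). Lemma 3.2 is a dyadic decomposition in the spirit of Knuth & Yao (1976). Solving an unknown fixed game deterministically takes $\widetilde\Theta(\epsilon^{-2/3})$ matrix–vector products (Kornowski & Shamir, 2024; Karmarkar et al., 2026). Our minimizer needs only $K$ noisy products because they are chosen by a player who has seen the matrix.

## B OMITTED PROOFS OF SECTION 3

We use one standard fact. If $q'\propto q\odot e^h$ with $\|h\|_\infty\le u$, then

$$\mathrm{KL}(q\|q')\le\min\{2u,\ u^2/2\},\qquad\|q-q'\|_1\le u.\tag{5}$$

Indeed, $\mathrm{KL}(q\|q')=\ln\mathbb E_qe^h-\mathbb E_qh$. This is at most $2u$ directly and at most $u^2/2$ by Hoeffding's lemma. Pinsker's inequality gives the second claim.

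### B.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $\Psi(w)=-\beta^{-1}\ln\sum_s\pi_se^{-\beta(Bw)_s}$, which lies in $[-1,1]$ on $\Delta_n$. Its gradient is $B^\top q$, where $q\propto\pi\odot e^{-\beta Bw}$. Its second derivative in a direction $h$ is $-\beta\,\mathrm{Var}_q(Bh)\ge-\beta\|h\|_1^2$. We look for $w$ with

$$\max_j(B^\top q)_j\le q^\top Bw+\kappa.\tag{6}$$

While (6) fails, take the Frank–Wolfe step $w\leftarrow w+\tau(e_j-w)$, where $j$ attains the maximum and $\tau=\min\{1,\kappa/(4\beta)\}$. Each step increases $\Psi$ by at least $\tau\kappa-2\beta\tau^2\ge\tau\kappa/2$. So (6) holds after at most $4/(\tau\kappa)$ steps.

By the form of $q$, every $q'$ satisfies

$$\mathrm{KL}(q'\|\pi)-\mathrm{KL}(q'\|q)=\beta(q-q')^\top Bw+\mathrm{KL}(q\|\pi)\ge\beta(q-q')^\top Bw.$$

Combine this with (6) and $q'^\top Bw\le\max_j(B^\top q')_j$. □

*Proof of Lemma 3.2.* Let $\alpha_s=2^{-\min\{\lceil s/m\rceil,J\}}/m$ for $s\in[M]$. These weights sum to $1+2^{-J}$, and we set $\pi=\alpha/(1+2^{-J})$. It suffices to find a list with $\sum_s\alpha_se_{i_s}\ge x$.

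Start with the residual $r=x$. For $s=1,\dots,Jm$, let $i_s$ be a largest coordinate of $r$ and subtract $\alpha_s$ from it. Before step $s$, the residual has mass greater than $2^{-\lceil s/m\rceil}=m\alpha_s$. Its largest coordinate is thus at least $\alpha_s$, and $r$ stays nonnegative.

After these steps, $r$ has mass $2^{-J}$, and $2m$ slots of weight $2^{-J}/m$ remain. List each action $i$ a further $\lceil m2^Jr_i\rceil$ times. This covers $r$ and uses at most $2m$ slots. Fill any other slots arbitrarily. □

### B.2 The signalling phase

The first two phases of a block take $R=m+K(M+1)$ rounds. Since $K\ge4$ and $M\le Km$, we have $R\le2mK^2$. Condition (1) says that $T\ge a^{-2}$ and $a\le\epsilon/(mK^4)$. It follows that $\rho_k\le K\sqrt a\le1$, that $1/a\le H\le2/a$, and that

$$\frac{aT}4\le N\le aT,\qquad\frac HT\le\epsilon,\qquad\frac RH\le\frac{2\epsilon}{K^2}\le\min\Big\{\epsilon,\frac1{K^2}\Big\},\qquad\frac VN\le4a\epsilon^2.\tag{7}$$

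In particular, the algorithm is well defined.

For block $b$, let $A^b$ be its first matrix, and let $D_b$ be the sum of $d_t$ over its first $R$ rounds. Any two matrices from these rounds differ by at most $D_b$. Let $t_{b,k}$ be the round of pulse $k$, and put

$$\eta_{b,k}=D_b+d_{t_{b,k}}/\rho_k.$$

**Lemma B.1.** *In every block of every payoff sequence,*

$$\mathrm{Ex}_{A^b}(x^{(J+1)})\le5\epsilon+2KD_b+4\sum_{k=-\ell}^{-1}\eta_{b,k}+\sum_{k=0}^J\beta_k\eta_{b,k}^2.$$

*Proof.* Drop the index $b$ and write $f(x)=\max_j(A^\top x)_j$. Fix a step $k$ with list $i_1,\dots,i_M$, and define $\Phi(q)=\sum_sq_se_{i_s}$. Let $p_k=\Phi(q_k)$. This is the strategy that the maximizer intends to convey.

*The received strategy is close to the intended one.* With $t=t_k$,

$$g_k=A_tw_k+\frac{1-\rho_k}{\rho_k}(A_t-A_{t-1})\bar y.$$

Row $s$ of $B_k$ is row $i_s$ of a matrix from the first $R$ rounds of the block. Hence $|g_k(i_s)-(B_kw_k)_s|\le\eta_k$ for all $s$.

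We have $x^{(k+1)}=\Phi(\hat q)$, where $\hat q_s\propto\pi_se^{-\beta_kg_k(i_s)}$. Apply (5) to $q_k$ and $\hat q$ with $u=\beta_k\eta_k$. The map $\Phi$ increases neither relative entropy nor $\ell_1$ distance, so

$$\mathrm{KL}(p_k\|x^{(k+1)})\le\min\{2\beta_k\eta_k,\ \beta_k^2\eta_k^2/2\},\qquad\|p_k-x^{(k+1)}\|_1\le\beta_k\eta_k.\tag{8}$$

*The intended strategy competes with every $p\in\Delta_m$.* By induction, $x^{(k)}$ and $\tilde x^{(k)}$ have full support. Define $q'_s=\pi_s\,p(i_s)/\tilde x^{(k)}(i_s)$. Then $\Phi(q')=p$, and Lemma 3.2 gives

$$\mathrm{KL}(q'\|\pi)=\mathrm{KL}(p\|\tilde x^{(k)})\le\mathrm{KL}(p\|x^{(k)})+2^{-J}.$$

Also, $|f(\Phi(q))-\max_j(B_k^\top q)_j|\le D$ for every $q\in\Delta_M$. Lemma 3.1 therefore yields

$$f(p_k)\le f(p)+\frac{\mathrm{KL}(p\|x^{(k)})}{\beta_k}+E_k,\qquad E_k:=2D+\frac\epsilon K+\frac{2^{-J}}{\beta_k}.\tag{9}$$

*Chaining the steps.* For $k=-\ell$, take $p$ to be a minimax strategy of $A$. Since $x^{(-\ell)}$ is uniform and $\ln m\le2^\ell$,

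$$f(p_{-\ell})\le v(A)+\epsilon+E_{-\ell}.$$

For $k<J$, apply (9) at step $k+1$ with $p=p_k$. By (8) and $\beta_{k+1}=\beta_k/2$,

$$f(p_{k+1})\le f(p_k)+\min\{4\eta_k,\ \beta_k\eta_k^2\}+E_{k+1}.$$

Finally, $f$ is $1$-Lipschitz for the $\ell_1$ norm and $\beta_J\le\epsilon$. Thus (8) gives

$$f(x^{(J+1)})\le f(p_J)+\beta_J\eta_J\le f(p_J)+\epsilon+\beta_J\eta_J^2.$$

Add these inequalities and use $\sum_kE_k\le2KD+\epsilon+\epsilon2^{-J}\sum_{k\le J}2^k\le2KD+3\epsilon$. □

### B.3 The maximizer's base strategies

**Lemma B.2.** *On every sequence, $\sum_b\|\bar y_b-\bar y_{b-1}\|_1\le\min\{2N,\ \Lambda/\epsilon+2\}$. If $P_T^\zeta\le P$, then also*

$$\frac1N\sum_b\mathrm{Ey}_{A^b}(\bar y_b)\le\zeta+3\epsilon+\frac2N\sum_bD_b.$$

*Proof.* We have $\|y_b'-\bar y_{b-1}\|_1\le2/T$, and (5) gives $\|\bar y_b-y_b'\|_1\le\theta$. Together with the diameter of the simplex, this proves the first claim.

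Take a comparator sequence attaining $P_T^\zeta$, and let $u^b$ be its strategy in the first round of block $b$. Apply Lemma 3.1 with $B=-\widehat A_b^\top$ and $q'=u^b$. Since $\|\widehat A_b-A^b\|_{\max}\le D_b$,

$$\mathrm{Ey}_{A^b}(\bar y_b)\le\zeta+2D_b+\epsilon+\theta^{-1}\langle u^b,\ln\bar y_b-\ln y_b'\rangle.$$

Define $y'_{N+1}$ by the same mixing rule, and put $\Gamma_b=-\ln y_b'\in[0,\ln(nT)]^n$. The mixing rule gives $\ln\bar y_b\le-\Gamma_{b+1}+2/T$ entrywise. Summation by parts now shows that

$$\sum_b\langle u^b,\ln\bar y_b-\ln y_b'\rangle\le2+\langle u^1,\Gamma_1\rangle+\sum_{b=2}^N\langle u^b-u^{b-1},\Gamma_b\rangle\le2+\Lambda\le2\Lambda.$$

The claim follows because $2\Lambda/(\theta N)=2\epsilon$. □

### B.4 Proof of Theorem 3.3

*Movement and running time.* Pulse $k$ and the return from it add at most $4\rho_k$ to the maximizer's movement. Since $\sum_k\chi_k\le\ell^2+7$, all pulses together add at most $4N\rho(\ell^2+7)$. Lemma B.2 bounds the rest of his movement. The minimizer moves at most $2(R+1)$ per block. Both stated bounds follow from $N\le aT$. The running time follows from Lemmas 3.1 and 3.2.

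*Size of the errors.* Assume $V_T\le V$. For a quantity $X_b$ attached to each block, write $\overline{X}=\mathbb E\,\frac1N\sum_bX_b$. Let $V_b$ be the sum of $d_t^2$ over block $b$. Cauchy–Schwarz gives $D_b^2\le RV_b$. It also gives $\|A_t-A^b\|_{\max}\le W_b:=\sqrt{HV_b}$ throughout the block. By (7),

$$\overline{W^2}\le\frac{HV}N\le8\epsilon^2,\qquad\overline{D^2}\le\frac{RV}N\le\frac{8\epsilon^2}{K^2}.\tag{10}$$

Fix $k$. In the deterministic version, $\frac1N\sum_bd_{t_{b,k}}^2\le V/N\le4a\epsilon^2$. In the randomized version, distinct pairs $(U,b)$ give distinct rounds $t_{b,k}$, so

$$\mathbb E\,\frac1N\sum_bd_{t_{b,k}}^2\le\frac V{NH}\le4a^2\epsilon^2.$$

In both versions the bound equals $4\rho^2\epsilon^2$. Since $\chi_k\le K$,

$$\overline{\eta_k^2}\le\frac{16\epsilon^2}{K^2}+\frac{8\epsilon^2}{\chi_k^2}\le\frac{24\epsilon^2}{\chi_k^2}.$$

*Duality gap.* Average Lemma B.1 over the blocks and over $U$. By Jensen's inequality, the minimizer's average exploitability is at most

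$$5\epsilon+2\sqrt8\,\epsilon+4\ell\cdot\frac{\sqrt{24}\,\epsilon}{\ell}+24\epsilon\sum_{k\ge0}2^{-k/2}=O(\epsilon).$$

By Lemma B.2 and (10), the maximizer's is at most $\zeta+O(\epsilon)$.

In each round of the play phase, the duality gap is at most the sum of the two exploitabilities in $A^b$, plus $2W_b$. By (10), these rounds contribute at most $(\zeta+O(\epsilon))T$ in expectation. There are at most $NR+2H\le3\epsilon T$ other rounds, and each contributes at most $2$. □

### B.5 Proof of Proposition 3.4

Take $U=0$ and $P=0$, and omit the signalling phase. The maximizer plays only his base strategies, so Lemma B.2 bounds his movement.

For (i), the minimizer has seen $A^b$ and plays one of its minimax strategies after probing. The gap in each later round of the block is at most $\mathrm{Ey}_{A^b}(\bar y_b)+2W_b$.

For (ii), she observes $A_t\bar y_b$ in round $m+1$ of the block. She then plays an action $i$ that minimizes this vector, so

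$$v(A^b)-\mathrm{Ey}_{A^b}(\bar y_b)\le e_i^\top A^b\bar y_b\le v(A^b)+2D_b.$$

In each later round of the block, $|x_t^\top A_ty_t-v(A_t)|\le\mathrm{Ey}_{A^b}(\bar y_b)+2D_b+2W_b$.

In both cases, Lemma B.2 and (10) bound the average by $\zeta+O(\epsilon)$. The remaining rounds contribute $O(\epsilon T)$ as before. □

## C OMITTED PROOFS OF SECTION 4

### C.1 Common setup

The entries of the games (3) are at most $8\lambda\le1$ in absolute value. We have

$$\max_zG_{r,s,c}(\xi,z)=\lambda\big(|\xi-s|-r\xi+c\big).$$

This is minimized at $\xi=s$, so the value is $\lambda(c-rs)$. Consequently,

$$\mathrm{Ex}(\xi)\ge\tfrac\lambda2|\xi-s|,\qquad\mathrm{Ey}(0)=\lambda(|r|-rs)\le2\lambda|r|\le\tfrac\epsilon2.\tag{11}$$

Every sequence of these games is therefore $(\epsilon/2)$-anchored. Writing $\Delta$ for a one-round difference, we also have $d_t\le\lambda(|\Delta r|+|\Delta s|+|\Delta c|)$.

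Let $L=\lceil600/a\rceil$ and $Q=\lfloor T/(3L)\rfloor$. By (2), $L=\Theta(1/a)$, $Q\ge2$, $Q=\Theta(Ta)$ and $T\le6LQ$. Hence

$$36\lambda^2T/L^2\le V,\qquad\epsilon T\le0.06\,\lambda LQ.\tag{12}$$

Split the first $3LQ$ rounds into $Q$ epochs, and index the rounds of an epoch by $j=1,\dots,3L$. Let

$$\tau_j=\min\{j/L,\ 1,\ 3-j/L\},\qquad\tau_0=0.$$

Each epoch has a sign $\sigma\in\{\pm1\}$ and uses $s_j=\sigma\tau_j$. Every epoch ends at $(r,s,c)=(0,0,0)$, and the leftover rounds keep these parameters. Let $\mu_j=\sum_{i=2}^j|z_i-z_{i-1}|$ be the maximizer's movement so far in the epoch.

On the *plateau* $L<j\le2L$, we have $|\xi_j-s_j|=1-\sigma\xi_j$. By (11),

$$\sigma\sum_{L<j\le2L}\xi_j\le0\quad\Longrightarrow\quad\text{the epoch has total duality gap at least }\lambda L/2.\tag{13}$$

### C.2 Proof of Theorem 4.1

The learners are deterministic, so $z_j$ is determined by the earlier matrices. We can therefore build a fixed sequence by simulating them. Let $\mu^*=1/(400\sqrt L)$. Given the earlier epochs and a sign $\sigma$, set

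$$r_j=\begin{cases}z_j-z_1,&\text{if }j<3L\text{ and }\mu_j\le\mu^*,\\0,&\text{otherwise},\end{cases}\qquad c_j=s_j(z_1+r_j).$$

*The sequence lies in $\mathcal A$.* We have $|r_j|\le\mu^*$ and $|z_1+r_j|\le1$, so the parameters are admissible in (3). Since $\mu_j$ is nondecreasing, $\sum_j|\Delta r_j|\le2\mu^*$. Moreover, $|\Delta c_j|\le|\Delta s_j|+|\Delta r_j|$. The variation of one epoch is thus at most

$$8\lambda^2\sum_j\big(|\Delta s_j|^2+|\Delta r_j|^2\big)\le8\lambda^2\Big(\frac2L+4(\mu^*)^2\Big)\le\frac{24\lambda^2}L.$$

By (12), $V_T\le8\lambda^2T/L^2\le V$ for every choice of signs.

*Choice of signs.* If some sign leads to $\mu_{2L}>\mu^*$, choose it and call the epoch *active*. Otherwise, under both signs, the feedback (4) equals $(z_1,0)$ in all rounds $j\le2L$. The strategy $z_1$ depends only on earlier epochs. The minimizer therefore plays identically on the plateau under both signs, and we choose a sign for which (13) applies.

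By $\epsilon$-accuracy and (12), at most $\epsilon T/(\lambda L/2)\le0.12\,Q$ epochs are inactive. Hence

$$S_T(y)\ge0.88\,Q\mu^*=\Omega(Ta^{3/2}).\qquad\square$$

### C.3 Proof of Theorem 4.2

*A random sequence.* Let $\nu=1/(800L)$. In each epoch, draw the following independently and uniformly:

- a sign $\sigma\in\{\pm1\}$;
- a slope $\omega\in[-4,4)$;
- increments $\varphi_j,\psi_j\in[-\nu,\nu)$ for $j\le2L$.

For $j\le2L$, put $r_j=\sum_{i\le j}\varphi_i$ and $o_j=\sum_{i\le j}\psi_i$. For $j>2L$, put $r_j=\tau_jr_{2L}$ and $o_j=\tau_jo_{2L}$. Finally, let $c_j=\omega\tau_j+o_j$.

We always have $|r_j|,|o_j|\le1/400$ and $|\Delta r_j|,|\Delta o_j|\le2\nu$. So the parameters are admissible and $d_t\le\lambda(5/L+4\nu)\le6\lambda/L$. By (12), every realization lies in $\mathcal A$.

*Coupling.* Fix an epoch, and condition on the earlier epochs and on all of the learners' coins. This fixes $z_1$. Set $\Delta z_1=0$, $h_0=0$ and $h_j=\tau_j(z_j-z_1)$. For $j\le2L$, the feedback (4) equals

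$$\Big(z_1-\sum_{i\le j}(\varphi_i-\Delta z_i),\quad\tau_j(\omega-\sigma z_1)+\sum_{i\le j}(\psi_i-\sigma\Delta h_i)\Big).\tag{14}$$

Let $[\,\cdot\,]_u$ denote reduction modulo $2u$ into $[-u,u)$, and define

$$\omega'=[\omega-\sigma z_1]_4,\qquad\varphi_i'=[\varphi_i-\Delta z_i]_\nu,\qquad\psi_i'=[\psi_i-\sigma\Delta h_i]_\nu.$$

Given $\sigma$, the variable $\omega'$ is uniform. The shifts $\Delta z_i$ and $\sigma\Delta h_i$ are determined by $\sigma$, $\omega$ and the increments with index below $i$. This remains true when the maximizer sees all past matrices. Given those variables, the pair $(\varphi_i',\psi_i')$ is uniform on $[-\nu,\nu)^2$. By induction, the whole collection of primed variables is independent of $\sigma$.

Let $F$ be the event that some reduction changes its argument. A uniform point of $[-u,u)$ leaves this interval under a shift $g$ with probability at most $|g|/(2u)$. Since $\tau_j$ is nondecreasing from $0$ to $1$ for $j\le2L$, we have $\sum_{i\le2L}|\Delta h_i|\le2\mu_{2L}$. A union bound gives

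$$\Pr(F)\le\frac18+\frac{3\,\mathbb E\mu_{2L}}{2\nu}.$$

Let $\xi_j'$ be the strategies that the minimizer would play if the three shifted quantities in (14) were replaced by their primed versions. These strategies are independent of $\sigma$, so $\sigma\sum_{L<j\le2L}\xi_j'\le0$ with probability at least $1/2$. Outside $F$, we have $\xi_j'=\xi_j$ on the plateau. By (13), the expected gap of the epoch is at least

$$\frac{\lambda L}2\Big(\frac38-\frac{3\,\mathbb E\mu_{2L}}{2\nu}\Big).$$

*Summing over epochs.* Remove the conditioning and add up the epochs. By $\epsilon$-accuracy and (12),

$$0.12\,Q\ge\frac{3Q}8-\frac{3\,\mathbb E\,S_T(y)}{2\nu}.$$

Thus $\mathbb E\,S_T(y)\ge\nu Q/6=\Omega(Ta^2)$. The random sequence is independent of the learners' coins, so some fixed realization satisfies the same bound. □

### C.4 Proof of Theorem 4.3

Use the same epochs with alternating signs, and replace (3) by the payoff $\lambda s_tz$. Then $d_t\le\lambda/L$, so $V_T\le V$. The value in round $t$ is $\lambda|s_t|$, and the payoff never exceeds it. Hence

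$$\text{DynNE-Reg}_{[T]}=\lambda\sum_t(|s_t|-s_tz_t),$$

and every term is nonnegative.

Group the epochs into $\lfloor Q/2\rfloor$ consecutive pairs. In each pair, match every plateau round $t$ of the first epoch with round $t+3L$. The signs are opposite, so these two rounds contribute at least $\lambda(2-|z_t-z_{t+3L}|)$. The distance $|z_t-z_{t+3L}|$ is at most the maximizer's movement within the pair. Summing gives

$$\text{DynNE-Reg}_{[T]}\ge\lambda L\big(2\lfloor Q/2\rfloor-S_T(y)\big).$$

Taking expectations and using (12), we obtain

$$\mathbb E\,S_T(y)\ge2\lfloor Q/2\rfloor-0.06\,Q\ge Q/2=\Omega(Ta).\qquad\square$$
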